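\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\diff}{{\rm d}}
\newcommand{\ee}{\mathbf{e}_q}
\newcommand{\bPi}{\overline{\Pi}}
\newcommand{\bnu}{\overline{\nu}}

\title[Worst-Case Cost of Precautionary Alarms]{The Worst-Case Cost of Precautionary Alarms in L\'evy Models under Drift and Jump-Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bank that wants to act before it violates a capital requirement must weigh the risk of acting too late against the time by which it acts too early. Egami and Yamazaki minimized a weighted sum of these costs for double exponential jump diffusions and for spectrally negative L\'evy processes. We determine how large this minimum can be. Consider all initial capitals and all L\'evy processes with mean at most $-m<0$ whose downward L\'evy measure has $p$-th moment at most $M$. For $1\le p\le2$ and every discount rate, we obtain the largest optimal cost in closed form and show that a Poisson process with drift attains it. For every $p>2$ the formula fails when $m$ is large enough. For $1\le p\le 2$ we also find the exact worst case of the fixed-error problem with randomized alarms, and an alarm level that depends on the model only through $m$ and $M$ and is minimax to first order as $m\to\infty$.
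\end{abstract}

\maketitle

{\small\noindent\textbf{Key words:} Credit risk; Optimal stopping; L\'evy processes; Moment bounds; Overshoot\\
Mathematics Subject Classification (2020): Primary: 60G40 Secondary: 60G51, 60E15}

\section{Introduction}

If a bank's net worth moved continuously, a violation of its capital requirement could be announced just before it happened, at almost no cost. Defaults make this impossible. One large loss can carry the bank from a safe level to a violation, and so every alarm is sometimes late or sometimes early. Egami and Yamazaki \cite{EY13} turned this tradeoff into an optimal stopping problem and solved it for two families of L\'evy processes.

Their solutions use the whole law of the process. A bank seldom knows this law, although it may have estimates of its rate of loss and of the variance of its default losses. It is then natural to ask what the best alarm can guarantee, and which loss portfolio is the hardest to monitor.

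In this paper, we answer both questions when the net worth has negative drift and the cost of an early alarm accrues at a constant rate. We construct a process for which every alarm costs at least an explicit amount, and we prove that no L\'evy process with the same bounds on its drift and on a jump moment of order $p\in[1,2]$ is worse.

\subsection{Problem}
Let $X$ be a L\'evy process, started at $x>0$ under $\p^x$. Let $\Pi$ be the L\'evy measure of $-X$ restricted to $(0,\infty)$, and put $\bPi(y):=\Pi[y,\infty)$. The \emph{violation time} is
\[
\theta:=\inf\{t\ge0:X_t\le0\}.
\]
An \emph{alarm} is a stopping time $\tau\le\theta$, and $\T$ is the set of alarms. To allow randomization, we let the filtration contain an independent uniform variable at time zero. For a discount rate $q\ge0$, the \emph{violation risk} and the \emph{regret} are
\[
R_x(\tau):=\E^x\big[e^{-q\theta};\,\tau=\theta<\infty\big],\qquad
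H_x(\tau):=\E^x\Big[\int_\tau^\theta e^{-qt}\,\diff t\Big].
\]
Given a weight $\gamma>0$, let
\[
U_x(\tau):=R_x(\tau)+\gamma H_x(\tau),\qquad \phi_X(x):=\inf_{\tau\in\T}U_x(\tau).
\]
This is the problem of \cite{EY13} with opportunity cost $h\equiv1$.

For $p\ge1$ and $m,M>0$, let $\C_p=\C_p(m,M)$ be the class of L\'evy processes with finite mean such that
\[
\E^0X_1\le-m\qquad\text{and}\qquad\int_{(0,\infty)}u^p\,\Pi(\diff u)\le M.
\]
There is no further condition on the Gaussian part or on the upward jumps. Define
\begin{equation}\label{def_s}
a:=\Big(\frac M\gamma\Big)^{1/p},\qquad s:=\frac{\gamma a}m,\qquad
\beta:=\begin{cases}s/(1-s),&s<1,\\ \infty,&s\ge1.\end{cases}
\end{equation}
For $p=2$ we have $s=\sqrt{\gamma M}/m$. Our main result, Proposition \ref{prop_main}, is that for $1\le p\le2$
\begin{equation}\label{main}
\max_{X\in\C_p,\ x>0}\phi_X(x)=V:=\frac{\gamma}{\gamma+q}\Big(1-e^{-(1+q/\gamma)\beta}\Big).
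\end{equation}
When $s<1$, the maximum is attained by a bank that starts with capital $a$, suffers losses of size $a$ at rate $\gamma$, and otherwise declines linearly. The value $V$ is also approached within the spectrally negative class of \cite{EY13}.

The range of $p$ cannot be enlarged: for each $p>2$, the supremum exceeds $V$ whenever $(1+q/\gamma)\beta<2$. For $1\le p\le2$, we deduce from \eqref{main} the worst case of the variational problem suggested in \cite{EY13}, where the regret is minimized under a bound on the violation risk. For these $p$ and $s<1$, we also give one alarm level whose cost is at most $V+O(s^2)$ on all of $\C_p$, as $s\downarrow0$ with $q/\gamma$ bounded.

\subsection{Literature review}
The problem was solved in \cite{EY13} for double exponential jump diffusions and spectrally negative processes. In \cite{EY14} the spectrally negative solution was extended to penalties that depend on the deficit. Both papers treat one fixed model. To our knowledge, the worst case over a class of models has not been determined before.

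As a preliminary step we solve the discounted problem for an arbitrary L\'evy process. This step uses known tools. One is the representation of a reward as an average over the running extremum; see Surya \cite{Surya} and Long and Zhang \cite{LZ}. The other is Vigon's formula for the ladder height measure \cite{Vigon}, extended by Doney and Kyprianou \cite{DK}. The comparison of a hazard rate with a cost rate is familiar from optimal replacement; see Taylor \cite{Taylor} and Aven and Bergman \cite{AB}. Worst-case analysis of a decision rule under moment constraints goes back to Scarf \cite{Scarf}.

The closest predecessor of our upper bound is Bloomfield's lower bound for $p$-functions \cite{Bloomfield}. In the present language, a subordinator with drift $d>0$ and mean $m$ hits a given level with probability at least $\exp(1-m/d)$. For decreasing processes and $q=0$, this gives the case $p=1$ of \eqref{main}. For $p>1$ the drift may be zero, and Bloomfield's bound then gives no information. We must compare small jumps with drift instead. For this we combine a change of measure with a variant of Lorden's overshoot inequality \cite{Lorden}, which we prove by the method of Carlsson and Nerman \cite{CN}.

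\subsection{Outline}
Section \ref{sec_model} reduces the problem to decreasing processes. Section \ref{sec_poisson} gives the extremal example. Section \ref{sec_general} proves the matching upper bound and discusses its limits and consequences. Section \ref{sec_num} gives numerical values. The longer proofs are in the appendix.

\section{Mathematical Model}\label{sec_model}

We first show that, under discounting, every L\'evy process has the same value function as a certain decreasing one.

\subsection{Reduction to a decreasing process}
Write $\tau_A:=\inf\{t\ge0:X_t\le A\}$ for the threshold strategy with level $A\ge0$, so that $\tau_0=\theta$.

\begin{lemma}\label{lem_comp}
For $q\ge0$ and $\tau\in\T$, we have $R_x(\tau)\ge\E^x\int_0^\tau e^{-qt}\,\bPi(X_t)\,\diff t$, with equality if $\tau=\tau_A$ and $A>0$. Consequently,
\begin{equation}\label{hazard_bound}
\phi_X(x)\ge\E^x\Big[\int_0^\theta e^{-qt}\big(\bPi(X_t)\wedge\gamma\big)\diff t\Big].
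\end{equation}
\end{lemma}
\begin{proof}
By the compensation formula,
\[
\E^x\int_0^\tau e^{-qt}\,\bPi(X_t)\,\diff t=\E^x\sum_{0<t\le\tau}e^{-qt}1_{\{X_{t-}>0\ge X_t\}}=\E^x\big[e^{-q\theta};\,\tau=\theta<\infty,\ X_{\theta-}>0\big].
\]
On $\{\tau_A=\theta<\infty\}$ we have $X_{\theta-}\ge A$, which gives the equality. Adding $\gamma H_x(\tau)$ gives \eqref{hazard_bound}.
\end{proof}

In the rest of this subsection, $q>0$. Let $\ee$ be an independent exponential time with rate $q$, and let $\underline X$ be the running infimum of $X$. Under $\p^0$, put
\[
D:=-\underline X_{\ee},\qquad D':=X_{\ee}-\underline X_{\ee}.
\]
The Wiener--Hopf factorization \cite[Chapter VI]{Bertoin} states that $D$ and $D'$ are independent and that $\E e^{-\lambda D}=\Psi(0)/\Psi(\lambda)$, where $\Psi$ is the Laplace exponent of a subordinator killed at rate $\Psi(0)>0$. (For a compound Poisson process, the second statement holds because $D$ is a geometric sum of ladder heights.) Let $S$ be the unkilled subordinator, possibly zero, with exponent $q(\Psi(\lambda)/\Psi(0)-1)$. Then
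\[
D\overset{d}{=}S_{\ee}.
\]
We denote the L\'evy measure of $S$ by $\nu$, and put $\bnu(y):=\nu[y,\infty)$.

By quasi-left-continuity, $\{\tau_A>t\}=\{\underline X_t>A\}$ a.s. Hence, for Borel $f\ge0$ and $A\ge0$,
\begin{equation}\label{WH}
\E^x\Big[\int_0^{\tau_A}e^{-qt}f(X_t)\,\diff t\Big]=\frac1q\,\E\big[f(x-D+D');\,x-D>A\big].
\end{equation}
The next lemma is a discounted form of Vigon's formula. We prove it in the appendix to fix the normalization.

\begin{lemma}\label{lem_vigon}
For every $y>0$, we have $\bnu(y)=\E\,\bPi(y+D')\le\bPi(y)$.
\end{lemma}

By Lemmas \ref{lem_comp}--\ref{lem_vigon} and \eqref{WH}, for $A>0$,
\begin{equation}\label{threshold}
R_x(\tau_A)=\frac1q\,\E\big[\bnu(x-D);\,x-D>A\big],\qquad H_x(\tau_A)=\frac1q\,\p\{0<x-D\le A\}.
\end{equation}
This suggests the level $A^*:=\sup\{y>0:\bnu(y)\ge\gamma\}$, where $\sup\varnothing=0$.

\begin{proposition}\label{prop_value}
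For every L\'evy process, $q>0$ and $x>0$,
\begin{equation}\label{value}
\phi_X(x)=\frac1q\,\E\big[\bnu(x-D)\wedge\gamma;\,D<x\big]=\phi_{-S}(x).
\end{equation}
The value is attained by $\tau_{A^*}$ if $A^*>0$, and is approached by $\tau_A$ as $A\downarrow0$ otherwise.
\end{proposition}

\begin{remark}
In the spectrally negative model of \cite{EY13}, $D'$ is exponential with rate $\zeta_q$, the right inverse of the Laplace exponent. The equation $\bnu(A)=\gamma$ then reads $\int_A^\infty(1-e^{-\zeta_q(u-A)})\Pi(\diff u)=\gamma$, which is the fit condition found there.
\end{remark}

\subsection{Normalization}
Replace $X_t$ by $X_{t/\gamma}/a$, the discount rate by $q/\gamma$, and the weight by $1$. This leaves $R$, $\gamma H$ and $s$ unchanged. In the proofs we may therefore assume
\begin{equation}\label{norm}
\gamma=M=a=1,\qquad m=1/s.
\end{equation}
When $s<1$, this means $m=1+1/\beta$.

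\section{Poisson Process with Drift}\label{sec_poisson}

The bound \eqref{hazard_bound} indicates how to make a process hard to monitor. If the rate of violation by a jump stays equal to $\gamma$, then waiting is as expensive as having raised the alarm. We keep the process in this state for as long as possible.

Let $b:=a\wedge(m/\gamma)$ and $c:=m-\gamma b\ge0$. With $N$ a Poisson process of rate $\gamma$, define
\begin{equation}\label{extremal}
X^*_t:=x-ct-bN_t .
\end{equation}
This process belongs to $\C_p$, and $\gamma b/c=\beta$, with the convention $b/0=\infty$.

\begin{proposition}\label{prop_lower}
Let $p\ge1$ and $q\ge0$. For $X^*$ started at $b$, every alarm costs at least $V$. Moreover, the supremum of $\phi_X(x)$ is still at least $V$ if $X\in\C_p$ is required to be spectrally negative, with a Gaussian part and an atomless L\'evy measure.
\end{proposition}
\begin{proof}
Let $0<x\le b$, and let $T_1$ be the first jump time of $N$. Then $\theta=T_1\wedge(x/c)$, and $\bPi(X^*_t)=\gamma$ for $t<\theta$. By \eqref{hazard_bound},
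\begin{equation}\label{lower}
\phi_{X^*}(x)\ge\int_0^{x/c}\gamma e^{-(\gamma+q)t}\,\diff t .
\end{equation}
The right-hand side equals $V$ at $x=b$.

For the second claim, let $B$ be a Brownian motion and let $\xi_1,\xi_2,\dots$ be uniform on $(0,1)$, all independent of each other and of $N$. Put
\[
X^n_t:=x-\Big(c+\frac{\gamma b}{2n}\Big)t+\frac{B_t}n-\sum_{i\le N_t}b\Big(1-\frac{\xi_i}n\Big).
\]
Then $X^n\in\C_p$. Fix $x<b$. For $t<T_1\wedge(x/c)$ and all large $n$, the path of $X^n$ on $[0,t]$ stays in $(0,b(1-1/n)]$, where the tail of its L\'evy measure equals $\gamma$. By \eqref{hazard_bound} and Fatou's lemma, $\liminf_n\phi_{X^n}(x)$ is at least the right-hand side of \eqref{lower}. Now let $x\uparrow b$.
\end{proof}

\section{General L\'evy Case}\label{sec_general}

We now prove that no member of $\C_p$ is worse than $X^*$ when $1\le p\le2$. There are two kinds of competitors. The large losses may have random sizes, and the linear decline may be replaced by small jumps. Small jumps can prolong the stay near zero, because part of their mean is spent on overshooting it. We must show that this gain never outweighs the share of the moment $M$ that they use.

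\subsection{Crossing by a large jump}
Let $S=Y+C$, where $Y$ is a subordinator whose L\'evy measure $\rho$ is carried by $(0,1]$, and $C$ is an independent compound Poisson process with rate one and jumps distributed as $J\ge0$. We assume that
\begin{equation}\label{budget}
\E J^p+\int u^p\,\rho(\diff u)\le1\qquad\text{for some }p\in[1,2].
\end{equation}
For the process $X=x-S$, put $\eta:=\theta$ if the violation is caused by a jump of $C$, and $\eta:=\infty$ otherwise.

The first lemma bounds the overshoot. It improves on Lorden's inequality by giving less weight to jumps that exceed the largest mean overshoot.

\begin{lemma}[overshoot]\label{lem_lorden}
Let $Y$ be a subordinator with mean $\mu>0$ and L\'evy measure $\rho$ carried by $(0,1]$. Put $G(z):=\E\int_0^\infty1_{\{Y_t<z\}}\diff t$ and $K:=\sup_{z>0}(\mu G(z)-z)$. Then $0\le K\le1$ and
\begin{equation}\label{lorden_plus}
\mu K\le\int\Big[u^2-\frac12(u-K)_+^2\Big]\rho(\diff u).
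\end{equation}
In particular, with $v:=\int u^2\rho(\diff u)$,
\begin{equation}\label{lorden}
G(z)\le\frac z\mu+\frac v{\mu^2},\qquad z\ge0 .
\end{equation}
\end{lemma}

The second lemma measures how much the mean of $J$ must fall to make room for the small jumps.

\begin{lemma}[moments]\label{lem_moment}
Assume \eqref{budget}. Put $\varepsilon:=1-\E J$, $v:=\int u^2\rho(\diff u)$ and $w:=\E[J-1;\,J>3]$. Then $\varepsilon\ge v(1+w)/2$.
\end{lemma}

Together they give the inequality on which the paper rests.

\begin{lemma}[crossing]\label{lem_cross}
Assume \eqref{budget} and $\E S_1\ge1+1/\beta$, where $0<\beta<\infty$. Then
\[
\p^x\{\eta=\infty\}\ge e^{-\beta},\qquad x>0 .
\]
If $p>1$ and equality holds for some $x$, then $Y_t=t/\beta$ and $J=1$ a.s.
\end{lemma}

In the proof we suppress the jumps of $C$ that would cause a violation, and we raise the rate of the small jumps near zero. The latter shortens the stay near zero enough to offset the overshoot. The relative entropy of the resulting law turns out to be at most $\beta$.

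\subsection{Verification of extremality}

\begin{proposition}\label{prop_main}
Let $1\le p\le2$, $q\ge0$ and $m,M,\gamma>0$. Then
\[
\max_{X\in\C_p,\ x>0}\phi_X(x)=\phi_{X^*}(b)=V .
\]
If $p>1$, $q>0$ and $s<1$, then the only maximizer, up to equality in law, is $X^*$ started at $a$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop_lower}, only the upper bound and the uniqueness remain. Assume \eqref{norm} and fix $X\in\C_p$.

(i) Suppose $q>0$, and let $S$ be the subordinator of Section \ref{sec_model}. Lemma \ref{lem_vigon} gives $\int u^p\nu(\diff u)\le1$. In particular, $S$ has finite mean and $\bnu(1)\le1$. Since $D=D'-X_{\ee}$,
\begin{equation}\label{mean}
\E S_1=q\,\E D=q\,\E D'-\E^0X_1\ge m .
\end{equation}
Split $S=Y+C$ by giving the drift to $Y$ and setting
\[
\p\{J\ge y\}=\bnu(y)\wedge1,\qquad\rho[y,\infty)=(\bnu(y)-1)_+,\qquad y>0 .
\]
Then $\rho$ is carried by $(0,1]$, and \eqref{budget} holds. By \eqref{value} and the compensation formula for $C$,
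\[
\phi_X(x)=\E\int_0^\infty e^{-qt}\big(\bnu(x-S_t)\wedge1\big)1_{\{S_t<x\}}\diff t=\E^x e^{-q\eta}.
\]
The time $\eta$ cannot precede the first jump time of $C$, so $\p^x\{\eta\le t\}\le1-e^{-t}$. Also $\p^x\{\eta<\infty\}\le1-e^{-\beta}$, by Lemma \ref{lem_cross} if $s<1$ and trivially otherwise. Thus
\begin{equation}\label{domination}
\p^x\{\eta\le t\}\le1-e^{-(t\wedge\beta)},\qquad t\ge0 .
\end{equation}
Integrating against $qe^{-qt}\diff t$ gives $\phi_X(x)\le\int_0^\beta e^{-(1+q)t}\diff t=V$.

(ii) Suppose $q=0$. Because the mean is negative, $\E^x\theta<\infty$. For any alarm, the costs at the discount rates $0$ and $q'>0$ differ by at most $\E^x[(1-e^{-q'\theta})(1+\gamma\theta)]$. This tends to zero as $q'\downarrow0$, so the bound follows from (i).

(iii) Suppose $p>1$, $q>0$, $s<1$ and $\phi_X(x)=V$. Then equality holds in \eqref{domination} for all $t$, and Lemma \ref{lem_cross} shows that $S_t=t/\beta+N_t$ in law. Hence $\E S_1=m$, and \eqref{mean} forces $D'=0$. So $X_{\ee}$ and $-S_{\ee}$ have the same law under $\p^0$, and therefore $X$ and $-S$ have the same characteristic exponent. If $x>1$, an early first jump causes no violation, and \eqref{domination} is strict for small $t>0$. If $x<1$, then $\p^x\{\eta<\infty\}=1-e^{-\beta x}$, and it is strict for large $t$. Hence $x=1$.
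\end{proof}

\begin{remark}
For $q>0$, the upper bound uses the drift condition only through $q\,\E D\ge m$. It therefore holds for every L\'evy process that satisfies the moment condition and is not a subordinator, if $m$ is replaced by $q\,\E D>0$. This covers positive drift. In the spectrally negative case, $q\,\E D=q/\zeta_q-\E^0X_1$.
\end{remark}

\subsection{Limits of the bound}
Losses of size $1/k$ that replace the drift change the cost by a term of order $1/k$, and they use a share of order $k^{1-p}$ of the moment. For $p>2$ the second effect is negligible, and $X^*$ can be beaten.

\begin{proposition}\label{prop_fail}
If $p>2$ and $(1+q/\gamma)\beta<2$, then $\sup_{X\in\C_p,\,x>0}\phi_X(x)>V$.
\end{proposition}

\begin{remark}
Spatial homogeneity is also needed. Take $p=2$, $q=0$ and $s<1$, and assume \eqref{norm}. Consider the Markov process that, at level $y$, jumps down by $y\vee1$ at rate $(y\vee1)^{-2}$ and drifts down at speed $m-(y\vee1)^{-1}$. Its local mean is $-m$, and its local second jump moment is $1$. Every jump causes a violation, and the jump rate is at most $\gamma=1$. By the argument of Lemma \ref{lem_comp}, every alarm costs at least the probability of a jump before zero is reached. For $x\ge1$ this is
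\[
1-\exp\Big(-\beta-\int_1^x\frac{\diff y}{y(my-1)}\Big)\ \xrightarrow{x\to\infty}\ 1-(1-s)e^{-\beta}.
\]
The limit exceeds $V$, and is asymptotic to $2V$ as $s\downarrow0$.
\end{remark}

\subsection{The variational problem}
We now minimize the regret subject to a bound $\alpha$ on the violation risk. We write $V(\gamma)$ for the value in \eqref{main}.

\begin{proposition}\label{prop_var}
For $1\le p\le2$, $q\ge0$ and $0<\alpha<1$,
\[
\sup_{X\in\C_p,\ x>0}\ \inf\{H_x(\tau):\tau\in\T,\ R_x(\tau)\le\alpha\}=\sup_{\gamma>0}\frac{V(\gamma)-\alpha}\gamma .
\]
\end{proposition}

For $p=2$ and $q=0$ we have $\gamma=s^2m^2/M$. Since $1-e^{-s/(1-s)}=s+s^2/2+O(s^3)$, the worst-case regret is then
\begin{equation}\label{frontier}
\frac M{m^2}\sup_{0<s<1}\frac{1-e^{-s/(1-s)}-\alpha}{s^2}=\frac M{m^2}\Big(\frac1{4\alpha}+\frac12+O(\alpha)\Big),\qquad\alpha\downarrow0 .
\end{equation}

\subsection{An alarm level based on the moments}
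The optimal level $A^*$ depends on the whole model. For small $s$, this knowledge improves the worst case only at second order.

\begin{proposition}\label{prop_robust}
Let $1\le p\le2$, $q\ge0$ and $s<1$, and put $\widehat A:=a(1-1/p+\beta)$. Then
\[
V\le\sup_{X\in\C_p,\ x>0}U_x(\tau_{\widehat A})\le\beta+2\beta^2\le V+\frac12\Big(5+\frac q\gamma\Big)\beta^2 .
\]
\end{proposition}

For $p=2$, the level is $\widehat A=\frac12\sqrt{M/\gamma}\,(1+O(s))$ as $s\downarrow0$. We do not know whether a single alarm rule can guarantee exactly $V$ on all of $\C_p$.

\section{Numerical Results}\label{sec_num}

The table shows the exact worst case \eqref{main} and the guarantee of Proposition \ref{prop_robust}. The entries are the same for all $p\in[1,2]$.
\[
\begin{array}{c|cccccc}
s&0.01&0.05&0.1&0.2&0.5&0.8\\ \hline
V\ (q=0)&0.0101&0.0513&0.1052&0.2212&0.6321&0.9817\\
V\ (q=\gamma)&0.0100&0.0500&0.0996&0.1967&0.4323&0.4998\\
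\beta+2\beta^2&0.0103&0.0582&0.1358&0.3750&>1&>1
\end{array}
\]
The value $V$ decreases in $q$. For $q=0$ and $s<1$ we have $V/s=(1+1/\beta)(1-e^{-\beta})$, which is largest at the root $\beta\approx1.793$ of $e^\beta=1+\beta+\beta^2$. Hence the best absolute constant in the inequality
\[
\phi_X(x)\le c^*\,\frac{\sqrt{\gamma M}}m,\qquad X\in\C_2(m,M),
\]
is $c^*\approx1.2984$.

The baseline double exponential model of \cite[Figure 2]{EY13} has $m=1.25$ and $q=0.05$, and its second downward jump moment is $M=1$. With $\gamma=0.04$ we get $s=0.16$ and $V\approx0.155$. No change in the volatility or in the jump laws that preserves these two moments can raise the optimal cost above $V$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem_vigon}}
Fix $0<A<x$. The strong Markov property at $\tau_A$ and the lack of memory of $\ee$ give, for $\lambda\ge0$,
\[
\E\big[e^{-\lambda D};\,D\ge x-A\big]=\E^x\big[e^{-q\tau_A-\lambda(x-X_{\tau_A})};\,\tau_A<\infty\big]\;\E e^{-\lambda D}.
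\]
So the law of $D$ determines the measure $\E^x[e^{-q\tau_A};\,X_{\tau_A}\in\diff y]$, and hence determines $R_x(\tau_A)$. This risk is therefore the same for $X$ and for $x-S$. Put $g(y):=\E\,\bPi(y+D')$. Applying Lemma \ref{lem_comp} and \eqref{WH} to both processes, we get
\[
\E[g(x-D);\,D<x-A]=\E[\bnu(x-D);\,D<x-A].
\]
The event $\{D<x-A\}$ has positive probability, by right-continuity of the paths. Both $g$ and $\bnu$ are left-continuous. Dividing by this probability and letting $A\uparrow x$ gives $g(x)=\bnu(x)$. The inequality holds because $D'\ge0$. \qed

\subsection{Proof of Proposition \ref{prop_value}}
The function $\bnu$ is non-increasing and left-continuous. So $\bnu\ge\gamma$ on $(0,A^*]$ and $\bnu<\gamma$ on $(A^*,\infty)$. By \eqref{threshold}, the stated strategies attain or approach the middle term of \eqref{value}.

Conversely, fix $\tau\in\T$. By Lemma \ref{lem_comp},
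\[
U_x(\tau)\ge\E^x\int_0^\theta e^{-qt}\,\bPi(X_t)\,\diff t-\E^x\int_\tau^\theta e^{-qt}\big(\bPi(X_t)-\gamma\big)\diff t .
\]
The first expectation is at most one, and it equals $q^{-1}\E[\bnu(x-D);\,D<x]$. For the second, put $I:=\inf_{\tau\le t\le\ee}X_t$ on $\{\tau\le\ee\}$. By the strong Markov property at $\tau$, \eqref{WH} and Lemma \ref{lem_vigon}, it equals
\[
q^{-1}\E^x\big[\bnu(I)-\gamma;\ \tau\le\ee<\theta\big].
\]
Since $I\ge\underline X_{\ee}$, this is at most $q^{-1}\E[(\bnu(x-D)-\gamma)_+;\,D<x]$. Subtracting proves the first equality in \eqref{value}. The second holds because $X$ and $-S$ give the same $\nu$ and the same law of $D$. \qed

\subsection{Proof of Lemma \ref{lem_lorden}}
For $z>0$, $G(z)$ is the mean time that $Y$ needs to enter $[z,\infty)$. By Wald's identity, $\mu G(z)-z$ is the mean overshoot, so $0\le K\le1$. The function $G$ is non-decreasing and vanishes on $(-\infty,0]$. By the strong Markov property it is subadditive on $\mathbb R$.

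Let $d$ be the drift of $Y$, and let $\Phi$ be its Laplace exponent. Take independent variables $O$ and $O'$ with law $\mu^{-1}(d\,\delta_0(\diff y)+\rho(y,\infty)\diff y)$. This law has Laplace transform $\Phi(\lambda)/(\mu\lambda)$, and the potential measure of $Y$ has transform $1/\Phi(\lambda)$. Their convolution is thus $\mu^{-1}$ times Lebesgue measure on $[0,\infty)$; that is,
\begin{equation}\label{stationary}
\mu\,\E G(z-O)=z,\qquad z\ge0 .
\end{equation}
For $z>0$, subadditivity gives
\[
G(z)1_{\{O'<K\}}\le G(z+O'-O)1_{\{O'<K\}}+G(O-O').
\]
Take expectations, and apply \eqref{stationary} conditionally on $O'$ in the first term and on $O$ in the second. This yields
\[
(\mu G(z)-z)\,\p\{O<K\}\le\E[O;\,O<K]+\E O .
\]
Taking the supremum over $z$, we obtain $\E(K-O)_+\le\E O$, or equivalently $K\le2\E O-\E(O-K)_+$. This is \eqref{lorden_plus}, because $\E(O-y)_+=(2\mu)^{-1}\int(u-y)_+^2\rho(\diff u)$ for $y\ge0$. In particular $K\le v/\mu$, which gives \eqref{lorden}. \qed

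\subsection{Proof of Lemma \ref{lem_moment}}
For $z\ge0$, let
\[
f(z):=\frac{z^p-1}p-(z-1)=\int_1^z(y^{p-1}-1)\,\diff y\ \ge0 .
\]
For $z>3$, concavity of the logarithm gives
\[
f(z)\ge(p-1)\int_1^z\log y\,\diff y\ge(p-1)(z-1)\frac{\log z}2\ge\frac{(p-1)(z-1)}2 .
\]
Since $u^2\le u^p$ on $(0,1]$, \eqref{budget} implies $v\le1-\E J^p$. Therefore
\[
\varepsilon=\frac{1-\E J^p}p+\E f(J)\ge\frac vp+\frac{(p-1)w}2 .
\]
On the other hand $v\le1$, and $w\le\E J^p/p\le1/p$ because $f\ge0$. Hence
\[
vw=(2-p)vw+(p-1)vw\le\frac{2-p}p\,v+(p-1)w .
\]
It follows that $v(1+w)/2\le v/p+(p-1)w/2\le\varepsilon$. \qed

\subsection{Proof of Lemma \ref{lem_cross}}
Let $\mu:=\E Y_1$, and take $\varepsilon$, $v$, $w$ from Lemma \ref{lem_moment}. By the assumptions and that lemma,
\begin{equation}\label{mu_eps}
\mu-\varepsilon=\E S_1-1\ge1/\beta,\qquad 0\le vw/2\le\varepsilon-v/2 .
\end{equation}
In particular $\mu>0$. Let $G$ be the function of Lemma \ref{lem_lorden} for $Y$.

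\emph{Step 1: change of measure.}
Let $Y'$ be an independent compound Poisson process with the finite L\'evy measure $\frac u2\rho(\diff u)$. Construct a decreasing process from $x$, stopped at $\theta$, as follows.
\begin{itemize}
\item It always uses the increments of $Y$.
\item It uses a jump of $Y'$ at time $t$ only if $X_{t-}\le3$.
\item It uses a jump of $C$ at time $t$ only if that jump is smaller than $X_{t-}$.
\end{itemize}
We record the path together with the jumps of $C$ that were used, and we do not distinguish the jumps of $Y$ from those of $Y'$. Let $\Q$ be the law of this record. Clearly $\E^\Q\theta\le G(x)<\infty$.

Relative to $\p^x$, the jump intensity of $C$ is multiplied by $1_{\{u<X_{t-}\}}$, and that of the other jumps by $1+\frac u21_{\{X_{t-}\le3\}}$. The drift is unchanged, and the total change of intensity is bounded. Put
\[
F(y):=\p\{J\ge y\},\qquad L(z):=\int_0^\theta1_{\{X_t\le z\}}\diff t,\qquad\ell(z):=\E^\Q L(z).
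\]
By Girsanov's theorem for random measures \cite[Chapter III]{JS}, $\Q$ has a density $Z$ with respect to the law of the record under $\p^x$. It vanishes on $\{\eta<\infty\}$, and on $\{\eta=\infty\}$ it is given by
\[
\log Z=\int_0^\theta F(X_t)\,\diff t+\sum\log\Big(1+\frac{|\Delta X_t|}2\Big)-L(3)\int\frac u2\,\rho(\diff u).
\]
The sum runs over the jumps at times $t\le\theta$ with $X_{t-}\le3$ that do not come from $C$. All three terms are $\Q$-integrable. Jensen's inequality gives
\begin{equation}\label{jensen}
\p^x\{\eta=\infty\}\ge\E^\Q[1/Z]\ge\exp(-\E^\Q\log Z).
\end{equation}
By Fubini's theorem and the compensation formula,
\begin{equation}\label{entropy}
\E^\Q\log Z=\E\,\ell(J)+\kappa\,\ell(3),\qquad
\kappa:=\int\Big[\Big(1+\frac u2\Big)\log\Big(1+\frac u2\Big)-\frac u2\Big]\rho(\diff u).
\end{equation}
Since $(1+y)\log(1+y)-y<y^2/2$ for $y>0$, we have $\kappa\le v/8$, with strict inequality unless $\rho=0$.

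\emph{Step 2: the accelerated subordinator.}
The subordinator $\widetilde Y:=Y+Y'$ has L\'evy measure $(1+u/2)\rho(\diff u)$ and mean $\widetilde\mu=\mu+v/2$. Let $K\in[0,1]$ be the constant of Lemma \ref{lem_lorden} for $\widetilde Y$. We claim that
\begin{equation}\label{pointwise}
\Big(1+\frac u2\Big)\Big[u^2-\frac12(u-K)_+^2\Big]\le(1+K)u^2,\qquad0<u\le1 .
\end{equation}
This is clear if $u\le2K$. If $u>2K$, the square bracket is at most $u(u/2+K)$, and
\[
(1+K)u-\Big(1+\frac u2\Big)\Big(\frac u2+K\Big)=\Big(\frac u2-K\Big)\Big(1-\frac u2\Big)\ge0 .
\]
By \eqref{lorden_plus} and \eqref{pointwise}, $\widetilde\mu K\le(1+K)v$. Hence
\begin{equation}\label{speed}
\frac{\widetilde\mu}{1+K}=\widetilde\mu-\frac{\widetilde\mu K}{1+K}\ge\mu-\frac v2>0 .
\end{equation}

\emph{Step 3: occupation times.}
Let $0\le z\le3$. From the time it enters $(0,z]$ until $\theta$, the process falls at least by the increments of $\widetilde Y$. The strong Markov property and the definition of $K$ give
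\[
\ell(z)\le(z+K)/\widetilde\mu .
\]
Let $z>3$. The process always falls at least by the increments of $Y$, so its mean time in $(3,z]$ is at most $G(z-3)$. Using \eqref{lorden} and $1/\mu-1/\widetilde\mu\le v/(2\mu^2)$, we get
\[
\ell(z)\le\frac{3+K}{\widetilde\mu}+\frac{z-3}\mu+\frac v{\mu^2}\le\frac{z+K}{\widetilde\mu}+\frac{v(z-1)}{2\mu^2}.
\]

\emph{Step 4: conclusion.}
Substituting these bounds in \eqref{entropy},
\[
\E^\Q\log Z\le\frac{1-\varepsilon+K+\kappa(3+K)}{\widetilde\mu}+\frac{vw}{2\mu^2}.
\]
Here $\kappa(3+K)\le v/2\le\varepsilon$, so the first numerator is at most $1+K$. By \eqref{speed} and \eqref{mu_eps},
\[
\E^\Q\log Z\le\frac1{\mu-v/2}+\frac{\varepsilon-v/2}{(\mu-v/2)(\mu-\varepsilon)}=\frac1{\mu-\varepsilon}\le\beta .
\]
With \eqref{jensen}, this proves the inequality.

Equality requires $\kappa(3+K)=v/2=\varepsilon$ and $\mu-\varepsilon=1/\beta$. The first condition forces $\rho=0$, and then $\varepsilon=0$. Thus $Y_t=t/\beta$ and $\E J=1\ge\E J^p$. For $p>1$, this implies $J=1$ a.s. \qed

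\subsection{Proof of Proposition \ref{prop_fail}}
Assume \eqref{norm} and put $r:=1+q$, so that $r\beta<2$. For an integer $k\ge2$, let
\[
b_k:=1-k^{-p/2},\qquad\delta_k:=\frac{b_k}{k+1/k},\qquad\lambda_k:=\frac{m-b_k}{\delta_k}.
\]
Let $X$ be the compound Poisson process with downward jumps of size $b_k$ at rate $1$ and of size $\delta_k$ at rate $\lambda_k$. Its mean is $-m$. Its $p$-th jump moment is
\[
b_k^p+\lambda_k\delta_k^p\le1-k^{-p/2}+O(k^{1-p}).
\]
Since $p-1>p/2$, we have $X\in\C_p$ for large $k$.

Start at $x=b_k$. The violation occurs at the first large jump or at the $(k+1)$-th small jump, whichever comes first. Until then $\bPi(X_t)\ge1$. By \eqref{hazard_bound},
\[
\phi_X(b_k)\ge\E^{b_k}\int_0^\theta e^{-qt}\diff t=\frac1r\Big(1-\big(1+r/\lambda_k\big)^{-(k+1)}\Big).
\]
Since $p/2>1$, we have $\lambda_k=(k/\beta)(1+o(1/k))$. Therefore
\[
(k+1)\log\Big(1+\frac r{\lambda_k}\Big)=r\beta+\frac{r\beta}k\Big(1-\frac{r\beta}2\Big)+o(1/k).
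\]
This exceeds $r\beta$ for large $k$, and then $\phi_X(b_k)>(1-e^{-r\beta})/r=V$. \qed

\subsection{Proof of Proposition \ref{prop_var}}
Fix $X\in\C_p$ and $x>0$. Write $\phi_\gamma$ for the value with weight $\gamma$, and let $f(\alpha)$, $\alpha\ge0$, be the constrained infimum. The alarm $\tau=0$ shows that $f$ is finite, and $\tau=\theta$ shows that $f(1)=0$. The function $f$ is non-increasing, and it is convex because alarms can be mixed at time zero. We claim that
\[
f(\alpha)=\sup_{\gamma>0}\frac{\phi_\gamma-\alpha}\gamma,\qquad0<\alpha<1 .
\]
The inequality ``$\ge$'' follows from $\phi_\gamma\le\alpha+\gamma f(\alpha)$. For the converse, let $-\lambda\le0$ be a subgradient of $f$ at $\alpha$. Every alarm satisfies
\[
H_x(\tau)\ge f(R_x(\tau))\ge f(\alpha)-\lambda(R_x(\tau)-\alpha).
\]
If $\lambda>0$, this gives $\phi_\gamma\ge\alpha+\gamma f(\alpha)$ for $\gamma=1/\lambda$. If $\lambda=0$, then $f(\alpha)=0$, and we let $\gamma\to\infty$. This proves the claim. Now take the supremum over $X$ and $x$, exchange the two suprema, and apply Proposition \ref{prop_main}. \qed

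\subsection{Proof of Proposition \ref{prop_robust}}
The first inequality follows from Proposition \ref{prop_lower}, and the last from $1-e^{-y}\ge y-y^2/2$. For the middle one, assume \eqref{norm}. We may take $q>0$, since the case $q=0$ follows by monotone convergence.

Let $S$ be as in Section \ref{sec_model}, so that $\int u^p\nu(\diff u)\le1$ and $\E S_1\ge1+1/\beta$. Replace each jump $u$ of $S$ by $u\wedge1$. Both $(u-1)_+$ and $(u\wedge1)^2$ are at most $u^p$. So the truncated subordinator has mean at least $1/\beta$ and second jump moment at most $1$. Its increments are no larger than those of $S$. By \eqref{lorden} and the strong Markov property, for $y\ge0$ and $z>0$,
\[
\frac1q\,\p\{y<x-D\le y+z\}\le\E\int_0^\infty1_{\{y<x-S_t\le y+z\}}\diff t\le\beta(z+\beta).
\]
Now \eqref{threshold} gives $H_x(\tau_{\widehat A})\le\beta(\widehat A+\beta)=(1-1/p)\beta+2\beta^2$. It also gives
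\[
R_x(\tau_{\widehat A})=\int_{(\widehat A,\infty)}\frac{\p\{\widehat A<x-D\le u\}}q\,\nu(\diff u)\le\beta\int_{(\widehat A,\infty)}\Big(u-1+\frac1p\Big)\nu(\diff u)\le\frac\beta p,
\]
because $u-1+1/p\le u^p/p$. Adding the two bounds completes the proof. \qed

\end{document}
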